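# Spurious classes and slow mixing in Bayesian sparse tensor factorizations of noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse PARAFAC model for large contingency tables comes with a contraction theorem and a simple Gibbs sampler. We prove limits on both estimation and computation using a single table, that of $p$ independent fair binary variables. The prior is the untruncated one with the recommended penalty $\gamma=\beta p$, a uniform baseline and a uniform slab. For $n$ observations and $\log p=n^{\delta+o(1)}$, $0<\delta<1$, we find the limiting posterior law of the exponent of the $L_1$ error. It shows that the rate $(\log p/n)^{1/2}$ cannot be improved by any power of $n$, even at this table. For $\delta\le1/3$ we find the exact limiting total variation error of the Gibbs sampler after $\exp(n^x)$ sweeps started at the truth. With default hyperparameters and $\delta=1/3$, the error is at least $5/17-o(1)$ after any number of sweeps polynomial in $n$. For $p=n$, inverse polynomial accuracy requires more than $n^{\log\log n}$ sweeps. Any polynomial-time algorithm with that accuracy would recover planted cliques of size $o(\sqrt N)$ in graphs on $N$ vertices.

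**Keywords:** Contingency table; Dirichlet process; Gibbs sampler; Lower bound; Mixing time; PARAFAC; Planted clique.

## 1 Introduction

Latent class models write the joint distribution of many categorical variables as a mixture of product distributions (Dunson and Xing, 2009). The sparse PARAFAC (sp-PARAFAC) model of Zhou, Bhattacharya, Herring and Dunson (2013) adapts them to large $p$ by letting each class differ from a fixed baseline in only a few variables. For a bounded number of classes with at most $s$ active variables each, Zhou et al. obtain the contraction rate $(s\log p/n)^{1/2}$ under further regularity conditions. Their theorem uses a truncated mixture and a penalty $\gamma=\beta p^2$. For data analysis they propose an infinite mixture with $\gamma=\beta p$, fitted by a Gibbs sampler for which they report good mixing.

We ask how strong a guarantee this second procedure can have. Our example is the easiest available truth, the baseline itself. There is no signal to find, and the sampler is started at the correct answer.

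The difficulty comes from the prior. Stick-breaking spreads class weights evenly on a logarithmic scale, and under $\gamma=\beta p$ each class has a geometric number of active variables. The data rule out a class only when its weight exceeds roughly $(\log p/n)^{1/2}$. Smaller classes survive with their prior frequency, by attaching themselves to the rare sets of columns whose chance associations they fit. A correct sampler has to find those columns. This leads to three results.

1. The posterior error has a random exponent, whose limiting law is Pareto (Theorem 3.1).
2. Over an explicit range of run lengths $T$, the error of the Gibbs sampler converges to an explicit function of $\log\log T/\log n$ (Theorem 4.1). This is the main result, and it requires matching upper and lower bounds.
3. When $p=n$, sampling to inverse polynomial accuracy takes superpolynomially many sweeps. It is also at least as hard, for every algorithm, as finding a planted clique of size $o(\sqrt N)$ (Theorem 4.2).

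Small superfluous classes are well known in fixed dimension (Rousseau and Mengersen, 2011; Miller and Harrison, 2013). Ascolani (2026) locates their total weight near $n^{-1/2}$ in Dirichlet process mixtures, and Ascolani et al. (2023) study how a hyperprior on the concentration parameter suppresses them. Chandra et al. (2023) show that partition posteriors of dense mixtures degenerate as $p$ grows.

On the computational side, Yang et al. (2016) show in regression that posterior concentration does not imply rapid mixing. Tosh and Dasgupta (2014, 2019) give slow mixing examples and worst-case hardness results for Gaussian mixtures. Bandeira et al. (2023) and Chen et al. (2024) exhibit barriers between a cold start and a planted signal. These lower bounds use a signal or specially constructed data. We know of no earlier exact mixing profile for a Dirichlet process mixture sampler, and of no earlier hardness reduction for sampling such a posterior on pure noise.

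Several tools are borrowed. The comparison of null and planted data is the quiet planting method (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009), used earlier for cliques by Juels and Peinado (2000). Our upper bound combines canonical paths (Diaconis and Stroock, 1991) with local stationarity (Liu et al., 2024). The bottleneck in Theorem 4.2 is modelled on that of Jerrum (1992).

## 2 Sparse Factor Models for Binary Tables

### 2.1 Model and prior

Code the data as $y_{ij}\in\{-1,1\}$, for $i\le n$ and $j\le p$. With a uniform baseline and a $\mathrm{Diri}(1,1)$ slab, the sp-PARAFAC model is

$$
\begin{aligned}
&\Pr(y_{ij}=\pm1\mid z_i=h)=(1\pm\mu_{hj})/2,\qquad \Pr(z_i=h)=\nu_h=V_h\prod_{l<h}(1-V_l),\\
&\mu_{hj}=0\text{ with probability }1-\tau_h,\qquad \mu_{hj}\sim U(-1,1)\text{ otherwise},\\
&\tau_h\sim\mathrm{Beta}(1,\gamma),\qquad V_h\sim\mathrm{Beta}(1,\alpha),\qquad \alpha\sim\mathrm{Gamma}(a,b),
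\end{aligned}\tag{1}
$$

with the usual conditional independences and $h=1,2,\ldots$. We take $\gamma=\beta p$, with $a,b,\beta>0$ fixed. The defaults of Zhou et al. are $a=b=1$ and $\beta=0.2$.

Write $\theta=(\alpha,V,\tau,\mu)$ and $\omega=(\theta,z)$. The active set of class $h$ is $S_h=\{j:\mu_{hj}\ne0\}$, and the class is *baseline* if $S_h=\emptyset$. Relative to the uniform table $\pi_0$, the table $\pi$ has density

$$
f=\sum_h\nu_h\phi_h,\qquad \phi_h(y_i)=\prod_j(1+\mu_{hj}y_{ij}).
$$

Its first and second moments are $m_j=\sum_h\nu_h\mu_{hj}$ and $m_{jj'}=\sum_h\nu_h\mu_{hj}\mu_{hj'}$ for $j\neq j'$.

### 2.2 Induced prior on small classes

Let $P$ be the joint law of $(y,\omega)$ under (1). Put $L=\log n$ and $q=p/(p+\gamma)=1/(1+\beta)$. The beta-binomial law of $|S_h|$ gives

$$
P(|S_h|\ge s)=\prod_{i=0}^{s-1}\frac{p-i}{p+\gamma-i}\le q^s,
$$

and $P(|S_h|=s)\sim(1-q)q^s$ when $s^2=o(p)$.

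Let $\rho_h=\sum_{l>h}\nu_l$, and define the *depth* $r_h$ of class $h$ by $\rho_{h-1}=n^{-r_h}$. Thus $r_1=0$. Given $\alpha$, the variables $-\log(1-V_h)$ are independent exponentials. Hence $r_2<r_3<\cdots$ is a Poisson process of rate $\alpha L$, with independent marks $(\tau_h,\mu_h)$. Let $D_s$ be the depth of the first class with $|S_h|\ge s$. Poisson thinning gives

$$
P(D_1>r)=(1-q)(1+qrL/b)^{-a},\qquad r\ge0.\tag{2}
$$

We record two further bounds. Let

$$
\mathcal O=\{z_1=\cdots=z_n=1,\ S_1=\emptyset\}
$$

be the event that all subjects belong to the first class and that this class is baseline. We have $E(V_1^n\mid\alpha)=\prod_{i\le n}(1+\alpha/i)^{-1}\ge e^{-\alpha(1+L)}$ and $E(\rho_H\mid\alpha)=\{\alpha/(1+\alpha)\}^H$. Integrating over $\alpha$, and splitting the second integral at $\sqrt H$, gives

$$
P(\mathcal O)\ge cL^{-a},\qquad E\rho_H\le Ce^{-c\sqrt H}.\tag{3}
$$

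Here and below, $c$ and $C$ are positive constants that may change between occurrences.

## 3 Posterior concentration

### 3.1 Preliminaries

Let $Q$ be the uniform law on $\{-1,1\}^{n\times p}$, and let $\Pi_y=P(\cdot\mid y)$ be the posterior. The marginal density of the data relative to $Q$ is

$$
Z(y)=\int\prod_i f(y_i)\,P(d\theta).
$$

Under $P(\cdot\mid\mathcal O)$, the data have law $Q$ and are independent of $\omega$. In particular, $Z(y)\ge P(\mathcal O)$ for every $y$.

### 3.2 Assumptions

**(A0)** The data have law $Q$. The prior is (1) with $\gamma=\beta p$.

**(A1)** $\log p=n^{\delta+o(1)}$ for a fixed $\delta\in(0,1)$.

Under (A1) we put $r_*=(1-\delta)/2$, so that $(\log p/n)^{1/2}=n^{-r_*+o(1)}$.

### 3.3 Main result

**Theorem 3.1.** *Assume (A0) and (A1). For every $r>0$,*

$$
\Pi_y\big(\|\pi-\pi_0\|_1\le n^{-r}\big)\longrightarrow\min\{1,(r_*/r)^a\}\qquad\text{in }Q\text{-probability}.
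$$

All proofs are in the Appendix. The theorem shows that, for every $\eta>0$, a positive limiting fraction of the posterior lies outside the ball of radius $n^{-\eta}(\log p/n)^{1/2}$. A minimax bound would give such a conclusion for some unfavourable truth. Here it holds at the baseline.

**Remark 3.2.** The effect is caused by the recommended penalty. With $\gamma=\beta p^2$, formulas (2) and (3) hold with $q=1/(1+\beta p)$. Then

$$
E_Q\Pi_y(D_1\le r)\le P(D_1\le r)/P(\mathcal O)=O(L^{a+1}/p).
$$

Since $\|\pi-\pi_0\|_1\le2n^{-D_1}$, that posterior contracts on noise faster than every power of $n$.

## 4 Posterior Computation

### 4.1 The sampler

Let $k^*=\max_i z_i$. One sweep draws the following blocks, in order, from their full conditionals.

1. The means $\mu$.
2. The inclusion probabilities $\tau$.
3. The sticks $V$.
4. The allocations $z$.
5. The concentration $\alpha$, jointly with $(V_h,\tau_h,\mu_h)_{h>k^*}$.

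In step 1 the entries are independent, and the law of $\mu_{hj}$ depends only on $z$, $\tau_h$ and column $j$ of the data. In step 5, $\alpha\sim\mathrm{Gamma}\{a+k^*,\,b-\sum_{h\le k^*}\log(1-V_h)\}$, and the classes beyond $k^*$ are then drawn from the prior.

These are the five steps of Zhou et al., with one clarification. Their formula for step 4 includes only the classes $h\le k^*$. Read literally, it never allows $k^*$ to increase. We let step 4 range over all classes, so that each step preserves $\Pi_y$.

The chain starts at the truth, with $\omega_0\sim P(\cdot\mid\mathcal O)$. Let $d_T(y)$ be the total variation distance between the law of $\omega_T$ given $y$ and $\Pi_y$. Let $d_T^\pi(y)\le d_T(y)$ be the corresponding distance for the table $\pi$ alone. The latter is unaffected by label switching.

### 4.2 The exact mixing profile

**Theorem 4.1.** *Assume (A0) and (A1). Let $\log T=n^{x+o(1)}$, where $x>\max\{0,(3\delta-1)/2\}$. Then $d_T$ and $d_T^\pi$ both converge in $Q$-probability to*

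$$
\Delta(x)=1-\left\{1+\frac{(\delta-x)_+}{(1+\beta)(1-\delta)}\right\}^{-a}.
$$

*Moreover, $\min_{t\le T}d_t^\pi\ge\Delta(x)-o_Q(1)$.*

For $\delta\le1/3$ the theorem covers every $x>0$. With the default hyperparameters and $\delta=1/3$, $\Delta(x)$ increases to $5/17$ as $x\downarrow0$. Thus no number of sweeps polynomial in $n$ brings the error below $1/4$. Squaring the length of a run does not change its limiting error.

The proof identifies what is missed. Within $T$ sweeps the sampler finds spurious classes with one active variable, at all the depths where they occur. It finds those with two or more only when their weight is below $(\log T/n)^{1/2}$, up to a factor $n^{o(1)}$. Consequently it understates the largest pairwise moment $|m_{jj'}|$, with limiting posterior probability $\Delta(x)$.

### 4.3 A lower bound for every sampler

The run lengths excluded by Theorem 4.1 are superpolynomial in $n$, but they are $p^{o(1)}$. At higher accuracy the cost is superpolynomial in the size of the data, even for a simple discrete summary.

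For a threshold $v>0$, define $\Psi(\pi)\in\{-1,0,1\}^p$ by

$$
\Psi_j=\operatorname{sign}(m_j)\,1(|m_j|>v/2).
$$

The *error* of a sampler is the $Q$-expectation of the total variation distance between the law of its output and the posterior law of $\Psi(\pi)$.

**Theorem 4.2.** *Assume (A0) and $p=n$, and put $\varepsilon_n=\exp\{-(\log\log n)^3\}$. There is a sequence $v=n^{-1/2+o(1)}$, with $v\le n^{-1/2}(\log n)^{-4}$ for large $n$, such that the following hold.*

*(i) For large $n$ and every $T\le n^{\log\log n}$, the Gibbs output $\Psi(\pi_T)$ has error greater than $\varepsilon_n$.*

*(ii) Suppose a randomized polynomial-time algorithm has error at most $\varepsilon_n$ for all large $n$. Select each vertex of $G(2n,1/2)$ independently with probability $v$, and join all selected vertices. Then a randomized polynomial-time algorithm recovers this clique with probability tending to one.*

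The graph in (ii) has $N=2n$ vertices and the clique has size $o(\sqrt N)$. Known polynomial-time methods need size of order $\sqrt N$ (Alon et al., 1998). The $o(\sqrt N)$ form of the planted clique conjecture asserts that this is necessary. Under that conjecture, no polynomial-time sampler has error $n^{-c}$ for any $c>0$.

## 5 Discussion

With the recommended penalty, the sp-PARAFAC posterior retains classes that fit chance associations, and these classes determine both its contraction rate on noise and the cost of sampling it. Their total weight tends to zero, so they do not threaten consistency. They matter for posterior summaries on the scale of the estimation error, such as the largest association among null pairs.

Our results are asymptotic and concern binary noise with a uniform baseline. They do not assess any particular data analysis. Theorem 4.1 leaves the profile open for $x\le(3\delta-1)/2$ when $\delta>1/3$. Theorem 4.2 does not exclude polynomial-time sampling at a fixed accuracy.

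## Appendix

### A.1 Proof of Theorem 3.1

Put $\mathcal A=\{D_1>r_*\}$ and $P_*=P(\cdot\mid\mathcal A)$. By (2), $P(\mathcal A)\asymp L^{-a}$. Let $w=(\log p/n)^{1/2}$ and

$$
\mathcal Y=\Big\{y:\max_j\Big|\sum_i y_{ij}\Big|\le2nw\Big\}.
$$

Hoeffding's inequality gives $Q(\mathcal Y)\to1$. The following lemma, proved in Section A.4, reduces posterior calculations to calculations under $P_*$.

**Lemma A.1.** *Assume (A0) and (A1).*

*(i) $P(\mathcal A^c,\ y\in\mathcal Y)=o(L^{-a})$.*

*(ii) If $B_n$ are events in $\theta$ that are invariant under permutations of the $p$ variables, then $\Pi_y(B_n)-P_*(B_n)\to0$ in $Q$-probability.*

Under $P_*$, the first class is baseline and $\alpha L\sim\mathrm{Gamma}(a,qr_*+b/L)$. Given $\alpha$, the remaining classes form the Poisson process of Section 2.2, with its non-baseline points of depth at most $r_*$ deleted. This description has the following consequences under $P_*$.

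- For fixed $h$, the quantities $\alpha L$, $p\tau_h$ and $r_{h+1}-r_h$ are bounded away from zero and infinity in probability.
- For fixed $h$, $|S_h|$ is bounded in probability, and the active $|\mu_{hj}|$ are bounded away from zero and one in probability.
- The number of classes of depth at most 2 is bounded in probability. So is the index of the first class with $|S_h|\ge2$.

Let $h$ be the first non-baseline class and let $j\in S_h$. Then

$$
\nu_h|\mu_{hj}|-\rho_h\le|m_j|\le\|\pi-\pi_0\|_1\le2n^{-D_1}.
$$

The same reasoning applies to two variables of the first class with $|S_h|\ge2$, since earlier classes contribute nothing to any $m_{jj'}$. Hence, with $o(1)$ terms tending to zero in $P_*$-probability,

$$
\|\pi-\pi_0\|_1=n^{-D_1+o(1)},\qquad \max_{j\ne j'}|m_{jj'}|=n^{-D_2+o(1)}.\tag{4}
$$

For $r\ge r_*$, Poisson thinning and the gamma Laplace transform give

$$
P_*(D_1>r)\to(r_*/r)^a,\qquad P_*(D_2>r)\to\{1+q(r-r_*)/r_*\}^{-a}.\tag{5}
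$$

The first parts of (4) and (5), with Lemma A.1(ii), prove the theorem. ∎

### A.2 Proof of Theorem 4.1

The distance $d_T$ is nonincreasing in $T$, and $\Delta(x)\to0$ as $x\uparrow\delta$. We may therefore assume $x<\delta$.

Consider the stationary experiment that draws $(y,\omega_0)$ from $P$ and then runs the sampler. Our experiment is exactly this one conditioned on $\omega_0\in\mathcal O$. By (3), every event $F$ concerning the data and the trajectory satisfies

$$
\Pr(F)\le CL^a\,{\Pr}_{\rm stat}(F).\tag{6}
$$

**Lower bound.** Fix $\xi\in(x,\delta)$. Put $\zeta=n^{(\xi-1)/2}$, $H=n^2$ and $A(\omega)=\bigcup_{h\le H}S_h$. Let $n_h$ be the number of subjects in class $h$, and let $\hat m_{jj'}=n^{-1}\sum_i y_{ij}y_{ij'}$. Call $(y,\omega)$ *typical* if the following hold.

(T1) $k^*\le H$ and $\rho_H\le\zeta$. The sets $S_1,\ldots,S_H$ are disjoint and have size at most $n$.

(T2) For all $h\le H$ and $j\le p$,

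$$
\Big|\sum_{i:z_i=h}y_{ij}-n_h\mu_{hj}\Big|\le2\sqrt{n_h\log p},\qquad
\Big|\sum_i y_{ij}-\sum_l n_l\mu_{lj}\Big|\le2nw.
$$

(T3) For distinct $j,j'\in A(\omega)$,

$$
\Big|n\hat m_{jj'}-\sum_h n_h\mu_{hj}\mu_{hj'}\Big|\le n\zeta/2,\qquad |\hat m_{jj'}-m_{jj'}|\le\zeta.
$$

Two given active sets intersect with probability at most $p/(1+\gamma)^2$. Together with Section 2.2, this bounds the $P$-probability that (T1) fails by $Cn^4/p+Ce^{-cn}$. By Hoeffding's inequality, (T2) fails with probability at most $Cn^2/p$. The probability that (T1) holds and (T3) fails is at most $Cn^6e^{-n^\xi/8}$.

Since $x<\xi<\delta$, (6) shows that, with probability tending to one, $y\in\mathcal Y$ and all $5T+1$ intermediate states are typical. We work on this event.

Call a state *locked* if $A(\omega)$ contains a pair with $|\hat m_{jj'}|\ge\zeta$. For such a pair, (T1) and (T3) give a single class $h$ with $n_h|\mu_{hj}\mu_{hj'}|\ge n\zeta/2$. By disjointness, (T2) and $y\in\mathcal Y$, we also have $n_h|\mu_{hj'}|\le4nw$. Therefore

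$$
n_h\mu_{hj}^2=\frac{(n_h\mu_{hj}\mu_{hj'})^2}{n_h\mu_{hj'}^2}\ge\frac{n\zeta^2}{16w}=n^{\xi+(1-\delta)/2+o(1)}>16\log p.\tag{7}
$$

The last inequality uses $\xi>(3\delta-1)/2$. The same bound holds for $j'$.

If another typical state with the same $z$ had $\mu_{hj}=0$, then (T2) for the two states would give $n_h\mu_{hj}^2\le16\log p$, contrary to (7). Thus two typical states with the same $z$ are both locked or both unlocked. The same is trivially true of two states with the same $\mu$. Every step of the sampler preserves either $z$ or $\mu$.

The initial state is unlocked, because it has no occupied non-baseline class. Hence every visited state is unlocked. By (T3) for pairs inside $A(\omega)$, and by $\rho_H\le\zeta$ for the other pairs, the chain avoids

$$
B_\xi=\Big\{\max_{j\ne j'}|m_{jj'}|>2\zeta\Big\}
$$

throughout its $T$ sweeps, with probability tending to one. On the other hand, (4), (5) and Lemma A.1(ii) give $\Pi_y(B_\xi)\to\Delta(\xi)$. Letting $\xi\downarrow x$ proves that $\min_{t\le T}d_t^\pi\ge\Delta(x)-o_Q(1)$.

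**Upper bound.** Let $E_i$ be conditional expectation under $P$, given $y$ and the variables held fixed in step $i$. It is an orthogonal projection on $L^2(P)$. The law of $(y,\omega_t)$ is

$$
M_t=g_tP/P(\mathcal O),\qquad g_0=1_{\mathcal O},\qquad g_{t+1}=E_5\cdots E_1g_t,
$$

and $0\le g_t\le1$. Choose $t<T$ with $\|g_t\|_2^2-\|g_{t+1}\|_2^2\le1/T$, and write $g=g_t$. By Pythagoras, each of the next five projections moves the function by at most $T^{-1/2}$. Since $E_ig$ is the closest point to $g$ in the range of $E_i$,

$$
\|g-E_ig\|_2\le\|g-E_i\cdots E_1g\|_2\le5T^{-1/2},\qquad i=1,\ldots,5.\tag{8}
$$

Now take $0<\xi<x<\xi'<\delta$, and define

$$
\mathcal E=\{D_1>r_*,\ D_2>(1-\xi)/2\}.
$$

The next lemma, proved in Section A.5, says that $g$ is nearly constant on $\mathcal E$ for given data.

**Lemma A.2.** *Let $(y,\omega)\sim P(\cdot\mid\mathcal E)$, and independently let $\omega^\circ\sim P(\cdot\mid\mathcal O)$. If $0\le g\le1$ satisfies (8), then $E|g(y,\omega)-g(y,\omega^\circ)|\to0$.*

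The data marginal of $M_t$ is $Q$, and $P(\mathcal A)\le CP(\mathcal O)$. Lemma A.1(i) therefore gives $M_t(F)\le CP_*(F)+o(1)$, uniformly in $F$. The lower bound argument gives $M_t(B_{\xi'})\to0$. By (4) and (5),

$$
M_t(\mathcal E^c)\le CP_*(\mathcal E^c\setminus B_{\xi'})+o(1)\le C\{\Delta(\xi)-\Delta(\xi')\}+o(1).
$$

Put $\bar g(y)=Eg(y,\omega^\circ)$. Lemma A.2 and Jensen's inequality show that the restriction of $M_t$ to $\mathcal E$ is within $o(1)$ in $L_1$ of $\bar g\,1_{\mathcal E}P/P(\mathcal O)$. For fixed $y$, the latter measure is a multiple of $\Pi_y(\cdot\mid\mathcal E)$.

If a probability measure is within $L_1$ distance $e$ of a multiple of another probability measure, the two are within total variation distance $e$. Consequently

$$
E_Qd_T\le E_Qd_t\le C\{\Delta(\xi)-\Delta(\xi')\}+E_Q\Pi_y(\mathcal E^c)+o(1).
$$

Lemma A.1(ii) and (5) give $E_Q\Pi_y(\mathcal E^c)\to\Delta(\xi)$. Letting $\xi,\xi'\to x$, we obtain $\limsup E_Qd_T\le\Delta(x)$. Since $d_T\ge d_T^\pi\ge\Delta(x)-o_Q(1)$, both distances converge to $\Delta(x)$ in probability. ∎

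### A.3 Proof of Theorem 4.2

Let $s=\lceil10\log_2L\rceil$. Let $\Sigma$ be the set of vectors in $\{-1,0,1\}^n$ with exactly $s$ nonzero entries, and put $M=|\Sigma|=2^s\binom ns$. Define $I$ and $v$ by

$$
I=\log M-L^{3/4},\qquad nv^2(2^s-1)=2I.
$$

Then $I\sim sL$ and $I\le sL$, so $v$ has the stated size. For a sign vector $\sigma$ with any support, put

$$
\ell_\sigma(y)=\prod_i\Big\{1-v+v\prod_j(1+\sigma_jy_{ij})\Big\}.
$$

If $\sigma|R$ is obtained by zeroing the entries outside $R$, then $E_Q(\ell_\sigma\mid y_R)=\ell_{\sigma|R}$, where $y_R$ denotes the columns in $R$.

The planted law $P_1$ draws $\sigma$ uniformly from $\Sigma$ and then draws $y$ from $\ell_\sigma Q$. Equivalently, each row is independently forced, with probability $v$, to agree with $\sigma$ on its support. Let $\mathcal G$ be the set of $(y,\sigma)$, with $\sigma\in\Sigma$, for which

$$
-2L^{3/4}\le\log(\ell_\sigma/M)\le-\tfrac12L^{3/4},\tag{9}
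$$

$$
\log\ell_{\sigma|R}\le\big(1.6\,s\,2^{|R|-s}+\tfrac14\big)L\quad\text{for all }\emptyset\ne R\subsetneq\operatorname{supp}\sigma.\tag{10}
$$

Finally, let $J$ be the law of $(y,\Psi(\pi))$ when $y\sim Q$ and $\pi\sim\Pi_y$. The following lemma is proved in Section A.6.

**Lemma A.3.** *We have $P_1(\mathcal G)\to1$. There is a sequence $\eta_n\ge\exp\{-C(\log L)^2\}$ such that, uniformly over events $F$,*

$$
J(F)\ge\eta_n\{P_1(F)-o(1)\}.
$$

Note that $\varepsilon_n=o(\eta_n)$.

**Part (i).** Since $J(\mathcal G)\ge\eta_n/2$ for large $n$, it suffices to show that $(y,\Psi(\pi_T))\in\mathcal G$ has probability at most $1/n$.

Now take $H=\lceil L^5\rceil$ and $A(\omega)=\bigcup_{h\le H}S_h$. By Section 2.2, outside an event of $P$-probability $e^{-cL^2}$,

$$
k^*\le H,\qquad \rho_H\le v/2,\qquad |A(\omega)|\le2L^7.\tag{11}
$$

Call $\omega$ *close* if there is a $\sigma$ with $(y,\sigma)\in\mathcal G$ and $|\operatorname{supp}\sigma\setminus A(\omega)|\le2$. Under (11), the support of $\Psi(\pi)$ lies in $A(\omega)$. Thus $(y,\Psi(\pi))\in\mathcal G$ implies that $\omega$ is close.

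We bound the stationary probability of a step $\omega\to\omega'$ in which both states satisfy (11), $\omega$ is not close and $\omega'$ is close. Only steps 1 and 5 change $A$. In such a step, some $\sigma$ with $(y,\sigma)\in\mathcal G$ has its support partitioned as $U\cup R$, where

$$
|U|=3,\qquad U\cap A(\omega)=\emptyset,\qquad |R\setminus A(\omega')|\le2.
$$

By (9) and (10), $\ell_\sigma/\ell_{\sigma|R}\ge n^{0.7s}$ for large $n$.

Fix $U$, and condition on $\omega$, on the columns outside $U$, and on $A(\omega')\setminus U$. The last set is generated without using $y_U$. Hence, when $k^*\le H$ and $U\cap A(\omega)=\emptyset$, the columns $y_U$ are still uniform. There are at most $2^s(2L^7+1)^s(n+1)^2=n^{2+o(1)}$ candidates for $R$ and the signs. For each, Markov's inequality bounds the conditional probability of the required ratio by $n^{-0.7s}$. Summing over $U$ gives $n^{5+o(1)-0.7s}$.

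At the start, $y$ is uniform and independent of $\omega_0$. The same count, with the lower bound in (9), shows that $\omega_0$ satisfies (11) and is close with probability at most $n^{-0.7s}$. By (6), the probability that some state is close or violates (11) is at most

$$
CL^a(T+1)\big(n^{6-0.7s}+e^{-cL^2}\big)\le1/n,
$$

because $T\le n^{\log L}$ and $s\ge14\log L$.

**Part (ii).** Let $u(\sigma\mid y)$ be the output distribution of the algorithm, and set

$$
F=\{(y,\sigma)\in\mathcal G:\ u(\sigma\mid y)<1/n\}.
$$

By (9) and Markov's inequality, the $Q$-expected number of $\sigma$ with $(y,\sigma)\in\mathcal G$ is at most $e^{2L^{3/4}}$. On uniform data, the algorithm therefore lands in $F$ with probability at most $e^{2L^{3/4}}/n$. Its accuracy gives

$$
J(F)\le e^{2L^{3/4}}/n+\varepsilon_n=o(\eta_n).
$$

By Lemma A.3, $P_1(F)\to0$. So on data from $P_1$, a list of $n^2$ independent outputs contains the planted $\sigma$ with probability tending to one.

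Given the graph, form the $n\times n$ sign matrix of edges between its first and last $n$ vertices. For each $j\le n$, keep the first $j$ columns and replace the others by fresh noise. Permute the columns at random, multiply them by independent random signs, and run the algorithm $n^2$ times.

With probability tending to one there are at least $s$ clique columns. When $j$ is the position of the $s$th, the resulting matrix has exactly the planted law. Undoing the permutations, we obtain a polynomially long list of vertex sets. With probability tending to one, it contains the set $S$ of the first $s$ clique columns.

The common neighbourhood of $S$ has $N'\sim2n2^{-s}$ vertices and contains the other $K'\sim2nv$ clique vertices. Given the clique and this neighbourhood, its remaining edges are independent and fair. Also $K'^2/N'\sim4I\gg L$. By Hoeffding's inequality, with probability tending to one the clique vertices have the $K'$ largest degrees within the neighbourhood, as in Kučera (1995).

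Try every listed set and every degree threshold, and return the largest clique found. The planted clique is the unique maximum clique with probability tending to one, so this recovers it. ∎

### A.4 Proof of Lemma A.1

**(i)** Fix a small $\eta>0$. By (2), $P(|D_1-r_*|\le\eta)\le C\eta L^{-a}$.

Let $h$ be the first non-baseline class, and let $j=\min S_h$. Given $\alpha$, the stick $V_h$ is $\mathrm{Beta}(1,\alpha)$, so $P(V_h<n^{-\eta/2})\le Cn^{-\eta/2}$. Outside this event, $D_1\le r_*-\eta$ implies $\nu_h\ge n^{-r_*+\eta/2}$.

Given the active sets and all other parameters, $\mu_{hj}$ is uniform. The conditional probability that $|m_j|\le3w$ is therefore at most $3w/\nu_h\le n^{-\eta/2+o(1)}$. If $|m_j|>3w$, then $y\in\mathcal Y$ has probability at most $p^{-1/2}$, by Hoeffding's inequality. Altogether,

$$
P(\mathcal A^c,\ y\in\mathcal Y)\le C\eta L^{-a}+n^{-\eta/2+o(1)}.
$$

Since $\eta$ is arbitrary, (i) follows.

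**(ii)** Let $B'$ be the part of $B_n$ on which $D_1>r_*+\eta$ and the classes of depth at most 2 have at most $\sqrt L$ active entries in total. Then $P_*(B_n\setminus B')\le C\eta+o(1)$.

If $P(B')>0$, draw $\theta$ from $P(\cdot\mid B')$, and replace every class of depth greater than 2 by the baseline. This changes the law of $y$ by at most $1/n$ in total variation. The resulting density $\tilde f$ depends on at most $\sqrt L$ variables and satisfies $|\tilde f-1|\le2^{\sqrt L}n^{-r_*-\eta}$.

Take an independent copy $\tilde f'$. By permutation invariance, the two sets of variables intersect with probability at most $L/p$. If they are disjoint, then $E_{\pi_0}\tilde f\tilde f'=1$. The chi-squared divergence of the modified law of $y$ from $Q$ is thus

$$
E\big(E_{\pi_0}\tilde f\tilde f'\big)^n-1\le\frac Lp\exp\big(4^{\sqrt L}n^{\delta-2\eta}\big)\to0.
$$

For an event $B$, write $Z_B=P(\mathcal A)^{-1}\int_B\prod_i f(y_i)\,P(d\theta)$. We have shown that $Z_{B'}-P_*(B')\to0$ in $L^1(Q)$. The omitted part of $B_n\cap\mathcal A$ contributes at most $C\eta+o(1)$ in expectation. By (i), $Z_{\mathcal A^c}\to0$ in $Q$-probability.

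Hence $Z_{B_n}-P_*(B_n)\to0$ in probability. Applied to the whole parameter space, this gives $Z/P(\mathcal A)\to1$. Taking the ratio proves (ii). ∎

### A.5 Proof of Lemma A.2

Fix $\epsilon>0$. We construct a path of $n^{O(1)}$ random states from $\omega$ to $\omega^\circ$, in which consecutive states differ only in one block of the sampler. We also construct an event $\mathcal R$, of probability at least $1-\epsilon-o(1)$, such that every state $\omega'$ on the path satisfies

$$
\Pr\{(y,\omega')\in F,\ \mathcal R\}\le\kappa P(F)\quad\text{for all }F,\qquad \kappa=\exp\{O(n^\xi)\}.\tag{12}
$$

This is enough. If two consecutive states differ in block $i$, then $E_ig$ has the same value at both. So (8), (12) and the Cauchy–Schwarz inequality give

$$
E|g(y,\omega)-g(y,\omega^\circ)|\le\Pr(\mathcal R^c)+n^{O(1)}\sqrt{\kappa/T}\le\epsilon+o(1).
$$

The event $\mathcal R$ is the intersection of the restrictions imposed below.

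By (5), $P_*(\mathcal E)$ is bounded away from zero. The description of $P_*$ in Section A.1 therefore gives constants $K$ and $C_0$ such that, for large $n$, the following hold with probability at least $1-\epsilon$.

- $2<r_{K+1}\le C_0$, $D_1\ge r_*+1/C_0$, and $r_{h+1}-r_h\ge1/C_0$ for $h\le K$.
- $\alpha L$ and $p\tau_1,\ldots,p\tau_K$ lie in $[1/C_0,C_0]$.
- $S_1,\ldots,S_K$ are disjoint and have size at most $C_0$, and their means satisfy $|\mu_{hj}|\le1-1/C_0$.

Restrict to this event. On it, $n^{-C_0}\le\nu_h\le n^{-1/C_0}$ for $2\le h\le K$. Implied constants may now depend on $K$ and $C_0$. Call a class $h\le K$ *single* if $|S_h|=1$.

**Stage 1: enlarge the single classes and shrink the others.** For $0\le u\le u_1=1-n^{-2}$, define $\theta_u$ by

$$
\begin{aligned}
\nu_h(u)&=(1-u)\nu_h+u/(2K),\qquad \mu_h(u)=\mu_h\nu_h/\nu_h(u)&&\text{for single }h,\\
\nu_h(u)&=(1-u)\nu_h&&\text{for the other }h\in\{2,\ldots,K\}.
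\end{aligned}
$$

Class 1 absorbs the change of weight, and $\nu_1(u)\ge1/3$. All other parameters, including the weights beyond $K$, stay fixed.

Given $\alpha$, the prior density of $(\nu_1,\ldots,\nu_K)$ is $\alpha^K\rho_K^{\alpha-1}/\prod_{h<K}\rho_h$. Since $\rho_K\ge n^{-C_0}$ stays fixed, this density changes by a factor at most $n^{O(1)}$. For given active sets, the map $\theta\mapsto\theta_u$ is injective and triangular, with Jacobian at least $n^{-O(1)}$. Also $P(\mathcal E)\ge cL^{-a}$. The restricted law of $\theta_u$ is therefore at most $n^{O(1)}$ times the prior.

The changes to single classes cancel in the density. Thus

$$
f-f_u=u\sum_{h\le K:\,|S_h|\ge2}\nu_h(\phi_h-1)=O\big(n^{-(1-\xi)/2}\big),
$$

by the definition of $\mathcal E$. Since $f_u\ge1/3$,

$$
E\Big\{\prod_i\frac{f(y_i)}{f_u(y_i)}\ \Big|\ \theta\Big\}=\Big\{1+E_{\pi_0}\frac{(f-f_u)^2}{f_u}\Big\}^n\le e^{C_1n^\xi}
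$$

for a constant $C_1>0$. Take a grid of polynomial size in $[0,u_1]$, with mesh at most $n^{-C_0-7}$. By Markov's inequality, with probability $1-o(1)$ the likelihood ratio is at most $e^{2C_1n^\xi}$ at every grid point. Restrict to this event.

Put $z_0=z$. At each later grid point, draw an allocation vector $z_u$ from its full conditional given $(y,\theta_u)$. Then $(\theta_u,z_u)$ satisfies (12).

Pass between neighbouring grid points by changing $V$, then $\mu$, then $z$. The intermediate parameters obey the same Jacobian bound. Each weight and each factor $1\pm\mu_{hj}$ changes by a relative amount $O(n^{-3})$, so the joint likelihood of $(y,z_u)$ changes by a factor at most 2. The intermediate states therefore satisfy (12) as well.

**Stage 2: erase the single entries.** The ratio $f/f_{u_1}$ is bounded and $\rho_K\le n^{-2}$. Hence $z_{u_1}$ has no label above $K$, except with probability $O(1/n)$. Restrict to this event. Obtain $\bar\theta$ from $\theta_{u_1}$ by setting the entry of every single class to zero. This is one move in the $\mu$ block. The erased values $\tilde\mu_h$ satisfy $|\tilde\mu_h|\le4Kn^{-r_*-1/C_0}$.

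Consider the reference experiment in which $\theta$ is as before, but $(y,z_{u_1})$ is drawn from the model at $\theta_{u_1}$. Under our restrictions, the actual law is at most $e^{2C_1n^\xi}$ times the reference law.

In the reference experiment, condition on $\bar\theta$, on $z_{u_1}$, and on the labels and erased values of the single classes. The erased positions $j_h$ are then uniform among distinct columns outside the remaining active sets of the first $K$ classes. Relative to the model at $(\bar\theta,z_{u_1})$, the data have density

$$
\Lambda=E_{(j_h)}\prod_{h\text{ single}}\ \prod_{i\text{ in class }h}(1+\tilde\mu_hy_{ij_h}).
$$

Compute the second moment under that model, using two independent sets of positions. A pair of position sets contributes exactly 1 unless $j_h=j_h'$ for some $h$, which has probability at most $2K/p$. Therefore

$$
E(\Lambda-1)^2\le\frac{2K}p\exp\big(16K^2n^{\delta-2/C_0}\big)=p^{-1+o(1)}.
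$$

Since $\Lambda1(\Lambda>2)\le2(\Lambda-1)^2$, the reference probability of $\Lambda>2$ is at most $p^{-1+o(1)}$. As $\xi<\delta$, its actual probability under our restrictions also tends to zero. Restrict to $\Lambda\le2$.

Given $\tau_h$, the prior odds of $|S_h|=1$ against $S_h=\emptyset$ are $p\tau_h/(1-\tau_h)\le2C_0$. So the restricted law of $\bar\theta$ is at most $n^{O(1)}$ times the prior. Together with $\Lambda\le2$, this proves (12) for $(\bar\theta,z_{u_1})$.

**Stage 3: empty the remaining classes.** Starting from $\bar\theta$, multiply $\nu_2,\ldots,\nu_K$ by $1-u$, for $0\le u\le u_1$, and give the released weight to class 1. Use the same grid and the same alternation with fresh allocations as in Stage 1.

Among the first $K$ classes, those that are not baseline now have weight at most $n^{-2}$. The density consequently changes by a relative amount $O(n^{-2})$ over the whole stage. The prior density, Jacobian and mesh bounds of Stage 1 still apply, so (12) persists.

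At the end, classes other than the first have total weight $O(n^{-2})$, and the ratio of $f$ to the current density is bounded. All subjects are therefore allocated to class 1, except with probability $O(1/n)$. Restrict to this event. The state now lies in $\mathcal O$.

**Stage 4: move to $\omega^\circ$.** Replace $\tau_1$ by $\tau_1^\circ$, then $V_1$ by $V_1^\circ$, and finally $\alpha$ and all later classes by those of $\omega^\circ$. These are moves in blocks 2, 3 and 5.

The first move preserves (12), because $\tau_1$ is independent of all other variables under $P(\cdot\mid\mathcal O)$.

For the second, restrict to $1-V_1^\circ\ge e^{-L^2}$. This fails with probability at most $(1+L^2/b)^{-a}/P(\mathcal O)\to0$. The density of $V_1^\circ$ at a point $u$ is at most $CL^au^n/(1-u)$. The density of $V_1$ given $\alpha$ and $\mathcal O$ is at least $\alpha u^n(1-u)^{\alpha-1}$. Since $\alpha\asymp1/L$, the ratio is at most $n^{O(1)}$ on the restricted range, and (12) persists.

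Finally, (12) at the end of Stage 3 shows that the restricted law of $y$ is at most $\kappa P(\mathcal O)Q$. Since $\omega^\circ$ is independent of the first three stages, (12) holds for $\omega^\circ$ too. ∎

### A.6 Proof of Lemma A.3

**The event $\mathcal G$.** Let $R\subseteq\operatorname{supp}\sigma$ have size $r$, and write a row factor of $\ell_{\sigma|R}$ as $1+e_R$. Under $\pi_0$,

$$
Ee_R=0,\qquad nEe_R^2=2I\,\frac{2^r-1}{2^s-1},\qquad \|e_R\|_\infty\le n^{-1/2+o(1)}.
$$

Taylor expansion shows that, under $P_1$, $\log\ell_\sigma$ has mean $I+o(1)$ and variance $O(I)$. Since $I=o(L^{3/2})$, Chebyshev's inequality gives (9) with probability tending to one. Also

$$
E_{P_1}\ell_{\sigma|R}^{1/2}=\{E(1+e_R)^{3/2}\}^n\le\exp(0.8\,s\,2^{r-s}L).
$$

Each inequality in (10) therefore fails with probability at most $n^{-1/8}$. There are at most $2^s\le2L^{10}$ of them, so $P_1(\mathcal G)\to1$.

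**The planted data are close to uniform.** Let

$$
X=M^{-1}\sum_{\sigma\in\Sigma}\ell_\sigma1\{(y,\sigma)\in\mathcal G\},
$$

so that $E_QX\to1$. Expand $E_QX^2$ as an average over independent $\sigma,\sigma'$. Let $R$ be the intersection of their supports, and put $r=|R|$. Terms with $r=0$ are at most 1.

For $0<r<s$, condition on $y_R$ and keep only the restriction (10) for $\sigma|R$. The two likelihoods are conditionally independent, and $E_Q\ell_{\sigma'|R}=1$. The term is therefore at most

$$
n^{1.6s2^{r-s}+1/4}\le n^{r-1/4}.
$$

For $s\ge8$ this inequality holds at $r=1$ and $r=s-1$, and it holds between them by convexity. An overlap of size $r$ has probability at most $(s^2/n)^r$. These terms contribute at most $s^{2s+1}n^{-1/4}=o(1)$.

The supports coincide with probability $2^s/M$. By (9), this case contributes at most $2^se^{-L^{3/4}/2}=o(1)$.

Thus $X\to1$ in $L^2(Q)$. The density of the data under $P_1$ is at least $X$ and has mean 1, so it converges to 1 in $L^1(Q)$. Since $E_QZ=1$, it follows that

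$$
P_1(Z>L)\le1/L+o(1).\tag{13}
$$

**The planted model inside the prior.** Let $B$ be the parameter event

$$
\begin{gathered}
S_1=\emptyset,\qquad |S_2|=s,\qquad |\mu_{2j}|\ge1-L^{-10}\quad(j\in S_2),\\
v\le1-V_1\le v(1+L^{-10}),\qquad 1-V_2\le n^{-2}.
\end{gathered}
$$

The conditions in the first line have probability at least $cq^sL^{-10s}$. Integrating over $1/L\le\alpha\le2/L$ shows that those in the second have probability at least $cL^{-a-11}$. Hence $P(B)\ge\exp\{-C(\log L)^2\}$.

Given $B$, the vector $\sigma=\operatorname{sign}(\mu_2)$ is uniform on $\Sigma$ and equals $\Psi(\pi)$. Transfer the weight of the classes beyond 2 to class 2. This changes the law of the data by at most $1/n$. The resulting row density differs uniformly from the planted one by $O(v2^ssL^{-10})$. The planted density is at least $1/2$, and

$$
n\big(v2^ssL^{-10}\big)^2=O(s^3L^{-9})\to0.
$$

The chi-squared bound for product measures now shows that the law of $(y,\Psi(\pi))$ under $P(\cdot\mid B)$ is within $o(1)$ of $P_1$ in total variation.

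The joint law of uniform data and a posterior draw has density $1/Z$ with respect to $P$. By (13), uniformly in $F$,

$$
J(F)\ge\frac{P(B)}L\,P\big\{(y,\Psi(\pi))\in F,\ Z\le L\mid B\big\}\ge\frac{P(B)}L\{P_1(F)-o(1)\}.
$$

Take $\eta_n=P(B)/L$. ∎

## References

Achlioptas, D., and Coja-Oghlan, A. (2008), "Algorithmic barriers from phase transitions," *Proceedings of FOCS*.

Alon, N., Krivelevich, M., and Sudakov, B. (1998), "Finding a large hidden clique in a random graph," *Random Structures and Algorithms*, 13.

Ascolani, F. (2026), "Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures," arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G., and Zanella, G. (2023), "Clustering consistency with Dirichlet process mixtures," *Biometrika*, 110.

Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. (2023), "On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions," *Philosophical Transactions of the Royal Society A*, 381.

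Chandra, N. K., Canale, A., and Dunson, D. B. (2023), "Escaping the curse of dimensionality in Bayesian model-based clustering," *Journal of Machine Learning Research*, 24.

Chen, Z., Sheehan, C., and Zadik, I. (2024), "On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule," arXiv:2408.00746.

Diaconis, P., and Stroock, D. (1991), "Geometric bounds for eigenvalues of Markov chains," *Annals of Applied Probability*, 1.

Dunson, D. B., and Xing, C. (2009), "Nonparametric Bayes modeling of multivariate categorical data," *Journal of the American Statistical Association*, 104.

Jerrum, M. (1992), "Large cliques elude the Metropolis process," *Random Structures and Algorithms*, 3.

Juels, A., and Peinado, M. (2000), "Hiding cliques for cryptographic security," *Designs, Codes and Cryptography*, 20.

Krzakala, F., and Zdeborová, L. (2009), "Hiding quiet solutions in random constraint satisfaction problems," *Physical Review Letters*, 102.

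Kučera, L. (1995), "Expected complexity of graph partitioning problems," *Discrete Applied Mathematics*, 57.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. (2024), "Locally stationary distributions: a framework for analyzing slow-mixing Markov chains," *Proceedings of FOCS*.

Miller, J. W., and Harrison, M. T. (2013), "A simple example of Dirichlet process mixture inconsistency for the number of components," arXiv:1301.2708.

Rousseau, J., and Mengersen, K. (2011), "Asymptotic behaviour of the posterior distribution in overfitted mixture models," *Journal of the Royal Statistical Society B*, 73.

Tosh, C., and Dasgupta, S. (2014), "Lower bounds for the Gibbs sampler over mixtures of Gaussians," *Proceedings of ICML*.

Tosh, C., and Dasgupta, S. (2019), "The relative complexity of maximum likelihood estimation, MAP estimation, and sampling," *Proceedings of COLT*.

Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016), "On the computational complexity of high-dimensional Bayesian variable selection," *Annals of Statistics*, 44.

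Zhou, J., Bhattacharya, A., Herring, A., and Dunson, D. (2013), "Bayesian factorizations of big sparse tensors," arXiv:1306.1598.
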